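# AN EXACT TRANSVERSALITY CONDITION FOR SAVING UNDER UNCERTAINTY, AND THE LIMITS OF THE NO-PONZI ARGUMENT

Claude

*Autonomous unpublished manuscript*

We study a household that saves in one risky asset, receives arbitrary stochastic income, and has relative risk aversion bounded away from zero and infinity. Utility sums may diverge. We introduce a transversality condition under which only the value of *spare* wealth must vanish. Together with the Euler condition, it is sufficient for catching-up optimality. It is also necessary if consumption has finite present value. Under a bound on the one-period growth of the value of consumption, it is necessary if horizons may be stopping times, or if the wealth–consumption ratio is bounded. We then determine when Sims's no-Ponzi argument is valid in a representative-household economy with sunspots, in which public debt is the only asset. If taxes cannot exceed income, a Ponzi scheme can be an equilibrium if and only if the endowment has infinite present value at every date and state. If the surpluses are given, positive and of finite value, and the economy is stationary and ergodic, equilibrium is unique if and only if the surplus–consumption ratio is bounded.

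**Keywords:** Transversality Condition, Catching-Up Optimality, No-Ponzi Condition, Fiscal Theory of the Price Level

## 1. INTRODUCTION

We ask what a household's optimality implies about its wealth in the long run. The textbook answer is the transversality condition (TVC): the expected present value of wealth tends to zero. Sims (1994) argued from this that a government cannot run a Ponzi scheme, since somebody would have to hold its debt. His argument concerns a stochastic economy. Coşar and Green (2016) formalize it for a deterministic one, using the catching-up criterion of Gale (1967). Under uncertainty the textbook condition need not hold at an optimum. We find a condition that replaces it, and use this to determine when Sims's conclusion is true.

There is a long literature on necessity. Ekeland and Scheinkman (1986), Kamihigashi (2001, 2003, 2005) and Bosi et al. (2026) obtain the textbook condition under hypotheses that make a permanent proportional reduction of the plan feasible at finite cost. Michel (1990) and Coşar and Green (2016) state the TVC as a comparison with every feasible path of finite loss, under summability restrictions. In asset pricing, Kocherlakota (1992) and Santos and Woodford (1997) connect bubbles to an infinite value of the endowment. Kamihigashi (1998) and Montrucchio and Privileggi (2001) give sufficient conditions that exclude bubbles with a representative household, and examples in which bubbles occur. Hirano and Toda (2024) survey this work.

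These results leave open what optimality requires when a permanent reduction is infeasible or infinitely costly. The first case arises when taxes can exceed income. The second can arise when the interest rate does not exceed the growth rate, or when households are learning about growth.

Our main result, Theorems 1 and 2, covers both cases. The household saves in one asset and has relative risk aversion bounded away from zero and infinity. Call wealth *spare* if it could be withdrawn now and made good, with high risk-neutral probability, by slightly lowering later consumption. The Euler condition and a vanishing value of spare wealth are sufficient for optimality. They are also necessary if consumption has finite value. Given a bound on the one-period growth of the value of consumption, they are necessary whenever catching up is tested at stopping times. Under the same bound, they are necessary for Gale's fixed horizons if the wealth–consumption ratio is bounded.

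Section 6 applies this result to economies in which public debt is the only asset and sunspots are available.

- If taxes cannot exceed income, an equilibrium Ponzi scheme exists exactly when the endowment has infinite present value at every date and state (Theorem 3).
- With the same limit on taxes, the growth bound and a bounded debt ratio, the only asymptotic restriction on debt is that its present value be *bounded* (Theorem 4).
- With given positive surpluses of finite value in a stationary ergodic economy, equilibrium is unique exactly when surpluses are bounded relative to consumption (Theorem 5).

The intuition is as follows. A household that holds a riskless Ponzi scheme can sell part of it and never repurchase. With fiscal risk, a household that has sold some debt and keeps its consumption unchanged may eventually run out of bonds. To avoid this it must let consumption absorb the shocks. The cost in each period is of second order, but if consumption has infinite value these costs can add up to infinity. The household then holds wealth that it has no profitable way to spend.

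## 2. NOTATION AND DEFINITIONS

Fix a filtration $(\mathcal F_t)_{t\ge0}$ with $\mathcal F_0$ trivial. Processes are adapted, and relations between random variables hold almost surely. We write $E_t$ for conditional expectation and $E[Y;H]$ for $E[Y1_H]$.

The household faces gross returns $R_t>0$ and after-tax income $e_t$, which may have either sign. A *plan* consists of nonnegative consumption and asset processes satisfying

$$c_t+b_t=e_t+R_tb_{t-1},\qquad b_{-1}=0. \tag{1}$$

Initial wealth is included in $e_0$. The payoff at date $t$ is $\beta_tu(c_t)$, where $\beta_t>0$ is adapted; the leading case is $\beta_t=\beta^t$. We fix a *candidate* plan $(c,b)$ with $c_t>0$, and put

$$m_t=\beta_tu'(c_t),\qquad a_t=m_tc_t,\qquad w_t=E_t\sum_{s>t}a_s\in(0,\infty].$$

Two assumptions are maintained throughout.

A.1. *On $(0,\infty)$, $u$ is twice continuously differentiable, $u'>0$, and $0<\gamma_0\le -cu''(c)/u'(c)\le\gamma_1<\infty$. Also $u(0)=\lim_{c\downarrow0}u(c)\ge-\infty$.*

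A.2. *For each $t$, $Ea_t<\infty$ and $E[m_tb_t]<\infty$.*

Horizons $\tau$ range over one of two classes: the *fixed horizons*, which are the dates, or the *random horizons*, which are the bounded stopping times.¹ In either case $\limsup_\tau$ means $\inf_N\sup_{\tau\ge N}$. The gain from another plan $(c',b')$ is

$$D_\tau=\sum_{t\le\tau}\beta_t[u(c'_t)-u(c_t)].$$

The candidate is *optimal* if $\limsup_\tau ED_\tau\le0$ for every plan for which these expectations are defined. For fixed horizons this is Gale's criterion. Optimality at random horizons implies optimality at fixed ones.

It is convenient to deflate by realized returns. Let $G_t=R_1\cdots R_t$, with $G_0=1$, and set

$$B_t=b_t/G_t,\qquad C_t=c_t/G_t,\qquad Z_t=m_tG_t.$$

Thus $Z_tB_t=m_tb_t$ and $Z_tC_t=a_t$. Describe another plan by its *deviation* $X_t=(b_t-b'_t)/G_t$, with $X_{-1}=0$. By (1), $c'_t=c_t+G_t\Delta X_t$, where $\Delta X_t=X_t-X_{t-1}$. Hence $X$ is a deviation if and only if

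$$X_t\le B_t\quad\text{and}\quad\Delta X_t\ge-C_t\quad\text{for all }t. \tag{2}$$

*Free wealth* $F_t$ is the essential supremum of $X_t$ over all deviations. It is the excess of assets over the least amount that the household could hold and still pay its future taxes. Taking essential suprema in (2) gives

$$0\le F_t\le B_t,\qquad F_t\le F_{t+1}+C_{t+1}. \tag{3}$$

If $e_t\ge0$ for $t\ge1$, then $B$ is itself a deviation, so $F=B$.

The *Euler condition* is

$$E_tZ_{t+1}\le Z_t,\quad\text{with equality on }\{F_t>0\}. \tag{E}$$

The inequality is the familiar $E_t[m_{t+1}R_{t+1}]\le m_t$. It makes $Z$ a positive supermartingale. We will use optional sampling in the form $E_\sigma[Z_{\sigma'};\sigma'<\infty]\le Z_\sigma$ on $\{\sigma<\infty\}$, for stopping times $\sigma\le\sigma'$.

Now let $\varepsilon\in(0,1)$. Suppose that at a horizon $\tau$ the household withdraws an $\mathcal F_\tau$-measurable amount $Y\ge0$, and afterwards saves an extra fraction $\varepsilon$ of its consumption. It exhausts its free wealth at

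$$\rho=\inf\Big\{t\ge\tau:\ Y-\varepsilon\sum_{\tau<s\le t}C_s>F_t\Big\}.$$

Call $Y$ *$\varepsilon$-safe* if

$$E_\tau[Z_\rho;\rho<\infty]\le\varepsilon Z_\tau .$$

In words, exhaustion has probability at most $\varepsilon$ under the risk-neutral probabilities that take the asset as numeraire. The *value of spare wealth* is

$$V_\tau(\varepsilon)=\sup\{E[Z_\tau Y]:\ Y\text{ is }\varepsilon\text{-safe at }\tau\}.$$

Our transversality condition is

$$\lim_{\varepsilon\downarrow0}\ \limsup_\tau\ V_\tau(\varepsilon)=0. \tag{T}$$

Assume (E). Lowering $Y$ or raising $\varepsilon$ delays $\rho$, and so preserves safety by optional sampling. In particular, the limit in (T) exists. A safe withdrawal satisfies $Y\le F_\tau$, since otherwise $\rho=\tau$ with positive probability. By (3), the withdrawal $\varepsilon F_\tau$ has $\rho=\infty$. Therefore

$$\varepsilon E[Z_\tau F_\tau]\le V_\tau(\varepsilon)\le E[Z_\tau F_\tau]\le E[m_\tau b_\tau]. \tag{4}$$

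So the textbook condition implies (T).

## 3. SUFFICIENT CONDITIONS FOR THE OPTIMAL PATH

Given a deviation, define its *loss* $L_t$ by

$$\beta_t[u(c'_t)-u(c_t)]=Z_t\Delta X_t-L_t.$$

Concavity gives $L_t\ge0$. Put $\Gamma=\gamma_12^{\gamma_1}$.

LEMMA 1. *(a) If $\Delta X_t\ge-C_t/2$, then $L_t\le\Gamma Z_t(\Delta X_t)^2/C_t$. If $\Delta X_t\ge0$, then also $L_t\le Z_t\Delta X_t$.*

*(b) For every $\varepsilon>0$, $Z_t(-\Delta X_t-\varepsilon C_t)^+\le L_t/(2\gamma_0\varepsilon)$.*

Proof. Let $r=\Delta X_t/C_t$ and $h(s)=u'(c_t(1+s))/u'(c_t)$. Then $L_t=a_t\int_0^r(1-h(s))\,ds$. By (A.1), $h(s)$ lies between $(1+s)^{-\gamma_0}$ and $(1+s)^{-\gamma_1}$. Thus $|1-h(s)|\le2\Gamma|s|$ for $s\ge-1/2$. Together with $h>0$, this proves (a).

For $s\le0$ we have $h(s)\ge1+\gamma_0|s|$, so $L_t\ge a_t\gamma_0r^2/2$ when $r\le0$. Part (b) follows from $(|r|-\varepsilon)^+\le r^2/(4\varepsilon)$. ■

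The next lemma collects two accounting facts.

LEMMA 2. *(a) Suppose $Z$ is a supermartingale. Let $\sigma$ be a stopping time, $Y\ge0$ be $\mathcal F_\sigma$-measurable, and $\xi\ge0$ be a process with $\sum_{t\ge\sigma}\xi_t\le Y$. Then*

$$E\sum_{t\ge\sigma}Z_t\xi_t\le E[Z_\sigma Y;\sigma<\infty].$$

*(b) Under (E), every deviation and every bounded stopping time $\tau$ satisfy*

$$E\sum_{t\le\tau}Z_t\Delta X_t\le E[Z_\tau X_\tau],$$

*with equality if $X\ge0$. All these terms are integrable.*

Proof. (a) On $\{\sigma\le t\}$ put $Y_t=Y-\sum_{\sigma\le s\le t}\xi_s\ge0$. There, $E_t[Z_{t+1}(\xi_{t+1}+Y_{t+1})]\le Z_tY_t$. By induction,

$$E\Big[\sum_{\sigma\le s\le n}Z_s\xi_s+Z_nY_n;\ \sigma\le n\Big]\le E[Z_\sigma Y;\sigma\le n].$$

Let $n\to\infty$.

(b) We have $-\sum_{s\le t}C_s\le X_t\le B_t$. By (A.2) and the supermartingale property, $Z_tX_t$ and $Z_{t+1}X_t$ are integrable. Summation by parts gives

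$$\sum_{t\le\tau}Z_t\Delta X_t=Z_\tau X_\tau-\sum_{t<\tau}X_t(Z_{t+1}-Z_t).$$

The term $X_t(E_tZ_{t+1}-Z_t)$ vanishes on $\{F_t>0\}$. On $\{F_t=0\}$ we have $X_t\le0$, so the term is nonnegative, and it is zero if $X\ge0$. ■

Consequently, under (E),

$$ED_\tau\le E[Z_\tau X_\tau]-E\sum_{t\le\tau}L_t,\quad\text{with equality if }X\ge0. \tag{5}$$

THEOREM 1. *For either class of horizons, (E) and (T) imply that the candidate is optimal.*

Proof. Let $X$ be a deviation. By (4) and (T), $\limsup_\tau E[Z_\tau F_\tau]<\infty$. If $E\sum_tL_t=\infty$, then (5) and $X\le F$ give $\limsup_\tau ED_\tau=-\infty$.

Suppose that $E\sum_tL_t<\infty$. Fix $\varepsilon$ and $\tau$, and put

$$Y=X_\tau^+/2,\qquad \xi_t=(-\Delta X_t-\varepsilon C_t)^+.$$

Let $\rho$ be the exhaustion time of $Y$, and let $H=\{E_\tau[Z_\rho;\rho<\infty]\le\varepsilon Z_\tau\}$. The withdrawal $Y1_H$ is $\varepsilon$-safe, so $E[Z_\tau Y;H]\le V_\tau(\varepsilon)$.

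On $\{\rho<\infty\}$ we have $Y>0$, hence $X_\tau=2Y$, and

$$2Y-\sum_{\tau<t\le\rho}(\varepsilon C_t+\xi_t)\le X_\rho\le F_\rho<Y-\varepsilon\sum_{\tau<t\le\rho}C_t.$$

Thus $\sum_{\tau<t\le\rho}\xi_t>Y$ there. Optional sampling, applied to each term, gives

$$E_\tau\sum_{t>\tau}Z_t\xi_t\ \ge\ E_\tau\Big[Z_\rho\sum_{\tau<t\le\rho}\xi_t;\ \rho<\infty\Big]\ \ge\ Y\,E_\tau[Z_\rho;\rho<\infty].$$

Off $H$, the right side is at least $\varepsilon Z_\tau Y$. Combining the bounds on and off $H$ with Lemma 1(b), we obtain

$$ED_\tau\le E[Z_\tau X_\tau]\le2V_\tau(\varepsilon)+\frac1{\gamma_0\varepsilon^2}E\sum_{t>\tau}L_t.$$

The last term tends to zero uniformly over $\tau\ge N$ as $N\to\infty$. Take $\limsup_\tau$, and then let $\varepsilon\downarrow0$. ■

## 4. NECESSARY CONDITIONS FOR THE OPTIMAL PATH

We start with a single withdrawal. At an optimum, it must be repaid at its full value.

LEMMA 3. *Suppose the candidate is optimal at fixed horizons. Then (E) holds. Every deviation $X\ge0$ that vanishes before a date $t$ and is nonincreasing from $t$ on satisfies*

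$$E[Z_tX_t]=E\sum_{s>t}Z_s|\Delta X_s|,\qquad\lim_{n\to\infty}E[Z_nX_n]=0. \tag{6}$$

*In particular, for every $t$,*

$$\lim_{n\to\infty}E\Big[Z_n\min_{t\le s\le n}F_s\Big]=0,\qquad Z_tF_t\le w_t. \tag{7}$$

Proof. Take $H\in\mathcal F_t$ and $\theta\in(0,1/2]$. Consider the deviation that equals $-\theta C_t1_H$ at $t$ and zero at all other dates. For $T>t$, the ratio $D_T/\theta$ does not depend on $T$ and is at least $-(1+\Gamma)a_t$. As $\theta\downarrow0$, it increases to $1_HC_t(Z_{t+1}-Z_t)$. Optimality and monotone convergence show that this limit has nonpositive expectation. Since $H$ is arbitrary, $Z$ is a supermartingale.

Let $X$ be as in the statement. Lemma 2(a) gives

$$E\sum_{s>t}Z_s|\Delta X_s|\le E[Z_tX_t]<\infty.$$

Consider the deviation $\theta X$. Since $|\Delta X_s|\le C_s$ for $s>t$, Lemma 1(a) bounds its losses by

$$L_t\le\theta Z_t\min\{X_t,\ \Gamma\theta X_t^2/C_t\},\qquad L_s\le\Gamma\theta^2Z_s|\Delta X_s|\quad(s>t).$$

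By dominated convergence, its total expected loss is $o(\theta)$. Hence

$$\lim_{T\to\infty}ED_T=\theta\Big(E[Z_tX_t]-E\sum_{s>t}Z_s|\Delta X_s|\Big)+o(\theta).$$

Optimality forces the first equality in (6).

Next, for $n>t$,

$$E[Z_tX_t]=E\sum_{t<s\le n}Z_s|\Delta X_s|+E[Z_nX_n]+\sum_{t\le s<n}E[X_s(Z_s-E_sZ_{s+1})].$$

Every term on the right is nonnegative. It follows that $E[Z_nX_n]\to0$, and that $E_tZ_{t+1}=Z_t$ on $\{X_t>0\}$.

Finally, take $X_s=1_H\min_{t\le r\le s}F_r$ for $s\ge t$, which is a deviation by (3). With $H=\Omega$, we obtain the equality in (E) and the limit in (7). For general $H\in\mathcal F_t$, (6) and $|\Delta X_s|\le C_s1_H$ give $E[Z_tF_t;H]\le E[w_t;H]$. ■

Lemma 3 will settle the case $w_0<\infty$. When $w_0=\infty$, a plan can also be beaten by infinitely many temporary withdrawals. To construct them we need one more assumption.

A.3. *There is a constant $K$ such that $E_ta_{t+1}\le Ka_t$ for all $t$.*

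With $\beta_t=\beta^t$, this always holds for logarithmic utility. For constant relative risk aversion $\gamma$, it says that $E_t(c_{t+1}/c_t)^{1-\gamma}$ is bounded. It allows the value of consumption to grow exponentially.

LEMMA 4. *Suppose the candidate is optimal and (A.3) holds. If horizons are fixed, suppose also that $F_t\le KC_t$ for all $t$. For each $\delta\in(0,1)$ there is an $\varepsilon\in(0,\delta]$ with the following property. If $V_\tau(\varepsilon)>\eta>0$, then there are a deviation $X\ge0$ that vanishes before $\tau$ and a horizon $\sigma\ge\tau$ such that*

$$|\Delta X_t|\le C_t/2\ \text{ for all }t,\qquad E\sum_tZ_t\frac{(\Delta X_t)^2}{C_t}\le\delta\eta,\qquad E[Z_\sigma X_\sigma]\ge\frac\eta8. \tag{8}$$

Proof. By Lemma 3, (E) holds. Let $\varepsilon\le\delta$; its size will be fixed below in terms of $\delta$ and $K$ alone. After scaling down, choose an $\varepsilon$-safe $Y$ with $E[Z_\tau Y]=\eta$. Let $\rho$ be its exhaustion time, so that $\rho>\tau$.

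Define a repayment schedule by $W_t=0$ for $t<\tau$, and

$$W_\tau=Y,\qquad W_t=\min\{F_t,\ (W_{t-1}-\varepsilon C_t)^+\}\quad(t>\tau).$$

By (3), $W$ is a deviation, and it is nonincreasing from $\tau$ on. For $\tau<t<\rho$ the minimum is attained by its second term, so $|\Delta W_t|\le\varepsilon C_t$. Lemma 2(a) and safety give

$$E\sum_{t>\tau}Z_t|\Delta W_t|\le\eta,\qquad E\sum_{t\ge\rho}Z_t|\Delta W_t|\le E[Z_\rho Y;\rho<\infty]\le\varepsilon\eta. \tag{9}$$

The household will build up the withdrawal slowly. For $t\ge\tau$ set

$$U_t=\delta\sum_{\tau\le s\le t}C_s,\qquad X_t=\tfrac12\min\{U_t,W_t\},$$

and set $X_t=0$ for $t<\tau$. The process $X$ first rises and then falls. Each rise is at most $\delta C_t/2$, and the rises sum to at most $Y/2$. Each fall is at most $|\Delta W_t|/2\le C_t/2$. So $X$ is a deviation and satisfies the first condition in (8).

By Lemma 2(a), the rises contribute at most $\delta\eta/4$ to the sum in (8). By (9), the falls before $\rho$ contribute at most $\varepsilon\eta/4$, and so do the remaining falls. This proves the second condition.

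For the third, apply Lemma 2(b) to $W1_H$, where $H\in\mathcal F_\tau$. With (9), we get for every bounded stopping time $\sigma\ge\tau$

$$E[Z_\sigma W_\sigma;H]\ge E[Z_\tau Y;H]-\varepsilon\eta-\varepsilon E\Big[\sum_{\tau<t\le\sigma}a_t;\ H\Big]. \tag{10}$$

*Random horizons.* Let $\sigma_0$ be the first $t\ge\tau$ with $U_t\ge W_t$. Take dates $n\ge N\ge\tau$ and put $\sigma=\min\{\sigma_0,n\}$. Then $\sum_{\tau\le t<\sigma}C_t\le Y/\delta$. By (A.3) and Lemma 2(a),

$$E\sum_{\tau<t\le\sigma}a_t\le KE\sum_{\tau\le t<\sigma}a_t\le K\eta/\delta.$$

On $\{\sigma_0\le n\}$ we have $2X_\sigma=W_\sigma$. On the complement, $\sigma=n$ and $W_n\le\min_{N\le s\le n}F_s$. Thus (10), with $H=\Omega$, gives

$$2E[Z_\sigma X_\sigma]\ge\eta(1-\varepsilon-K\varepsilon/\delta)-E\Big[Z_n\min_{N\le s\le n}F_s\Big].$$

Choose $\varepsilon$ with $\varepsilon(1+K/\delta)\le1/2$. By (7), the right side is at least $\eta/4$ for large $n$.

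*Fixed horizons.* Here $\tau$ is a date $T$. Put $H=\{\delta C_T<Y\}$. Off $H$ we have $2X_T=Y$, so $\sigma=T$ works if $E[Z_TY;H^c]\ge\eta/2$.

Otherwise $E[Z_TY;H]>\eta/2$. Fix an integer $n\ge K/\delta$ and take $\sigma=T+n$. For $T\le s\le\sigma$ we have $KC_s\ge F_s\ge W_\sigma$. Hence $U_\sigma\ge W_\sigma$, and $2X_\sigma=W_\sigma$. With $\bar K=K+\dots+K^n$, (A.3) gives

$$E\Big[\sum_{T<t\le\sigma}a_t;\ H\Big]\le\bar KE[a_T;H]\le\bar K\eta/\delta.$$

If $\varepsilon(1+\bar K/\delta)\le1/4$, then (10) yields $2E[Z_\sigma X_\sigma]\ge\eta/4$. ■

THEOREM 2. *Suppose the candidate is optimal. Then (E) holds, and (T) holds in each of the following cases:*

*(i) $w_0<\infty$, for either class of horizons;*

*(ii) horizons are random and (A.3) holds;*

*(iii) horizons are fixed, (A.3) holds, and $F_t/C_t$ is bounded by a constant, as it is when $b_t/c_t$ is.*

Proof. Lemma 3 gives (E). In case (i), (4) and (7) give $V_\tau(\varepsilon)\le E\sum_{s>N}a_s$ for $\tau\ge N$, and this tends to zero.

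In cases (ii) and (iii), enlarge $K$ if necessary so that Lemma 4 applies. Suppose (T) fails. Then there is an $\eta>0$ with $\limsup_\tau V_\tau(\varepsilon)>\eta$ for every $\varepsilon$. Choose $\delta_j\in(0,1)$ with $\Gamma\sum_{j\ge1}\delta_j\le1/16$. For each $j$, Lemma 4 provides a deviation $X^j$ that vanishes before date $j$ and a horizon $\sigma_j\ge j$, satisfying (8) with $\delta=\delta_j$.

Let $X=\sup_jX^j$, which is a finite maximum at each date. Then

$$0\le X\le F,\qquad|\Delta X_t|\le\max_j|\Delta X^j_t|\le C_t/2.$$

So $X$ is a deviation. By Lemma 1(a), its total expected loss is at most $\Gamma\eta\sum_j\delta_j\le\eta/16$. By (5), $ED_{\sigma_j}\ge\eta/8-\eta/16>0$ for every $j$. This contradicts optimality. ■

In each of the three cases, therefore, the candidate is optimal if and only if (E) and (T) hold.

## 5. DISCUSSION

Condition (T) involves the utility function only through the prices $m_t$. It tests one specified repayment rule, whereas the condition of Michel (1990) ranges over all comparison paths of finite loss. In case (i), the proof shows that (T) reduces to $E[Z_TF_T]\to0$. This is the textbook condition for assets in excess of their natural lower limit.

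When $w_0=\infty$, (T) is a different condition even without uncertainty. If $Z$ is constant, then

$$V_T(\varepsilon)=\inf_{t\ge T}\Big\{Z_tF_t+\varepsilon\sum_{T<s\le t}a_s\Big\}.$$

Take $\beta_t=R_t=c_t=1$. Holding $b_t=0,1,0,1,\dots$ is optimal, although $m_tb_t$ does not tend to zero. Holding ever longer runs of ones, separated by zeros, is not optimal, although $\liminf m_tb_t=0$.

The argument of Lemma 3 adapts the permanent-sale argument of Kocherlakota (1992) and Kamihigashi (1998, 2018). The additional work lies in the definition of spare wealth, in Theorem 1, and in the temporary withdrawals of Lemma 4. A bounded value of capital is a familiar optimality condition in growth models with strictly concave technology; see Gale (1967) and Mitra and Zilcha (1981). Here the technology is linear, and Theorem 4 shows that uninsured risk can play the role of curvature.

Two limitations should be noted. We treat one asset. Also, for fixed horizons with $w_0=\infty$ and unbounded $F_t/C_t$, we prove that (T) is sufficient but do not claim that it is necessary.

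## 6. THE NO-PONZI CONDITION IN FISCAL PROBLEMS

Identical households receive an endowment $c_t>0$, net of government purchases, with $Ea_t<\infty$. The endowment and the discount factors are adapted to a filtration of *fundamentals*. Households also observe i.i.d. uniform *sunspots*, one at each date $t\ge1$, independent of all fundamentals.

Public debt is the only asset. The government collects a lump-sum primary surplus $d_t$, so that $e_t=c_t-d_t$ for $t\ge1$ and $e_0=c_0+b_0$. Its budget equation is

$$R_tb_{t-1}=b_t+d_t. \tag{11}$$

With nominal debt, $R_t$ is the realized real return, and it determines inflation given the nominal interest rate.

An *equilibrium* consists of processes $b>0$, $R>0$ and $d$ that satisfy (11) and (A.2), such that $(c,b)$ is optimal at fixed horizons. The *no-Ponzi condition* is $E[m_Tb_T]\to0$. A *Ponzi scheme* is a policy with $E_t[m_{t+1}d_{t+1}]=0$ for all $t$: debt has positive value, but no surplus is ever expected in present value.

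We first suppose that taxes do not exceed income, $d\le c$. Then $F=B>0$. In equilibrium, (E) holds with equality and reads

$$m_tb_t=E_t[m_{t+1}(b_{t+1}+d_{t+1})]. \tag{12}$$

In a Ponzi scheme, therefore, $m_tb_t$ is a martingale and the no-Ponzi condition fails.

The following lemma is our means of verifying (T). It says that the possibility of a run of surpluses keeps wealth from being spare.

LEMMA 5. *Suppose that $b,R>0$, $d\le c$, (11) and (12) hold, and $\limsup_\tau E[m_\tau b_\tau]<\infty$. Let $\kappa\in(0,1]$. Suppose that for each $\lambda\in(0,1)$ there is a $p>0$ such that every horizon $\tau$ admits a stopping time $\nu>\tau$ and an event $A\subseteq\{\nu<\infty\}$ satisfying:*

*(a) on $A$, $d_s=\kappa c_s$ for $\tau<s\le\nu$, and $B_\nu\le\lambda B_\tau/2$;*

*(b) $E_\tau[Z_\nu;A]\ge pZ_\tau$.*

*Then $(c,b)$ is optimal.*

Proof. Take $\varepsilon<\min\{p,\kappa\lambda/2\}$, and let $Y$ be $\varepsilon$-safe. On $A$, (11) gives $\kappa\sum_{\tau<s\le\nu}C_s=B_\tau-B_\nu$. Hence, on $A\cap\{Y>\lambda B_\tau\}$,

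$$Y-\varepsilon\sum_{\tau<s\le\nu}C_s>\lambda B_\tau/2\ge B_\nu,$$

so that $\rho\le\nu$. By optional sampling and (b), $E_\tau[Z_\rho;\rho<\infty]\ge pZ_\tau$ on $\{Y>\lambda B_\tau\}$. Safety forces this event to be null. Thus $V_\tau(\varepsilon)\le\lambda E[m_\tau b_\tau]$. Since $\lambda$ is arbitrary, (T) holds, and Theorem 1 applies. ■

THEOREM 3. *(a) In every equilibrium with $d\le c$, we have $m_tb_t\le w_t$. The no-Ponzi condition therefore holds if $w_0<\infty$.*

*(b) An equilibrium Ponzi scheme with $d\le c$ exists if and only if $w_t=\infty$ almost surely for every $t$. In that case, for every $b_0>0$ and $\kappa\in(0,1)$, there is one with initial debt $b_0$ and*

$$-\kappa b_t\le d_t\le\kappa c_t\quad\text{for all }t\ge1.$$

Proof. Part (a) follows from (7).² For necessity in (b), let $H=\{w_t\le\ell\}$, where $\ell<\infty$. In a Ponzi scheme, for $n\ge t$,

$$E[m_tb_t;H]=E[m_nb_n;H]\le E\Big[\sum_{s>n}a_s;\ H\Big]\to0.$$

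Since $m_tb_t>0$, the event $H$ is null. For sufficiency we construct the debt, then the surpluses, and then verify optimality.

*The debt.* We define a positive martingale $\pi$, adapted to fundamentals, with $\pi_0=m_0b_0$. Put $T_0=0$. Given $T_j$ and $\pi$ up to that time, let $T_{j+1}$ be the least $n>T_j$ such that

$$E_{T_j}\sum_{T_j<s\le n}a_s\ge\pi_{T_j}.$$

This time is finite because $w_{T_j}=\infty$, and it is known at $T_j$. On this block, put $S_t=E_t\sum_{t<s\le T_{j+1}}a_s$ for $T_j\le t\le T_{j+1}$, and

$$\pi_t=\pi_{t-1}\frac{S_t+a_t}{S_{t-1}}\qquad(T_j<t\le T_{j+1}).$$

Then $\pi$ is a positive martingale. Define $b_t=\pi_t/m_t$ and $r_t=c_t/b_t$. Within a block,

$$r_t=\frac{a_t}{\pi_t}=\frac{S_{t-1}}{\pi_{t-1}}-\frac{S_t}{\pi_t}.$$

So the $r_t$ in the block sum to $S_{T_j}/\pi_{T_j}\ge1$.

Because $T_{j+1}$ is known at $T_j$, induction gives $E\pi_{T_j}=\pi_0$. Hence $E[\pi_n;T_j>n]=\pi_0-E[\pi_{T_j};T_j\le n]\to0$. Since $T_j\ge j$, for integers $N,\ell\ge0$ the event $\{\sum_{N<s\le n}r_s\le\ell\}$ is contained in $\{T_{N+\ell+1}>n\}$. Consequently,

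$$\lim_{n\to\infty}E\Big[\pi_n;\ \sum_{N<s\le n}r_s\le\ell\Big]=0\quad\text{for all }N,\ell. \tag{13}$$

*The surpluses.* Use the date-$t$ sunspot to set

$$d_t=\begin{cases}\kappa c_t&\text{with probability }1/(1+r_t),\\-\kappa b_t&\text{with probability }r_t/(1+r_t).\end{cases}$$

Define $R_t>0$ by (11). Given all fundamentals and earlier sunspots, $d_t$ has mean zero. So the policy is a Ponzi scheme and (12) holds. Moreover,

$$B_t=b_0\prod_{s=1}^t\Big(1+\frac{d_s}{b_s}\Big)^{-1},\qquad Z_t=\frac{\pi_t}{b_0}\prod_{s=1}^t\Big(1+\frac{d_s}{b_s}\Big).$$

*Optimality.* We verify Lemma 5, even for random horizons. First, $E[m_\tau b_\tau]=\pi_0$ for every bounded $\tau$. Given $\lambda$ and $\tau$, let $\nu$ be the first $t>\tau$ with

$$\prod_{\tau<s\le t}(1+\kappa r_s)\ge2/\lambda.$$

Let $A$ be the event that $\nu<\infty$ and $d_s=\kappa c_s$ throughout $(\tau,\nu]$. Condition (a) of the lemma then holds.

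If $\tau\le N\le n<\nu$, then $\kappa\sum_{N<s\le n}r_s<2/\lambda$. So (13) and optional stopping give $E_\tau[\pi_\nu;\nu<\infty]=\pi_\tau$. Integrating out the sunspots after $\tau$,

$$\frac{E_\tau[Z_\nu;A]}{Z_\tau}=E_\tau\Big[\frac{\pi_\nu}{\pi_\tau}\prod_{\tau<s\le\nu}\frac{1+\kappa r_s}{1+r_s};\ \nu<\infty\Big].$$

The last factor in the product is at least $\kappa$. Each earlier factor is at least $(1+r_s)^{-1}\ge(1+\kappa r_s)^{-1/\kappa}$, by Bernoulli's inequality. Condition (b) therefore holds with $p=\kappa(\lambda/2)^{1/\kappa}$. ■

The last two steps work for any positive martingale $\pi$ of fundamentals that satisfies (13). In particular, if fundamentals are deterministic and $\sum a_t=\infty$, we may take $\pi$ constant. The debt then grows forever at exactly the riskless rate.

For example, let $c_t=\beta_t=1$. Any constant debt $b$ is an equilibrium when the return is $1+\kappa/b$ or $1-\kappa$, with mean one. This is so for every $\kappa\in(0,1)$. At $\kappa=0$, (7) excludes every positive $b$. Arbitrarily small fiscal risk thus reverses the deterministic conclusion.

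Infinite value does not require $\beta\ge1$. Let $\beta_t=\beta^t$, and let relative risk aversion be a constant $\gamma\ne1$. Suppose that $\log c_t$ is a Gaussian random walk whose unknown drift has a nondegenerate normal prior.³ The conditional variance of $\log c_{t+n}$ grows like $n^2$, while its conditional mean is affine in $n$. Hence $w_t=\infty$ for every $\beta>0$, and Ponzi equilibria exist.

Optimality does still restrict debt. For bounded debt ratios we can state the restriction exactly.

THEOREM 4. *Assume (A.3). Let $b>0$ be adapted to fundamentals, with $b_t\le Kc_t$ for all $t$. Then $b$ is the debt process of some equilibrium with $d\le c$ if and only if*

$$m_tb_t\le E_t[m_{t+1}(b_{t+1}+c_{t+1})]\ \text{ for all }t,\qquad\text{and}\qquad\sup_TE[m_Tb_T]<\infty. \tag{14}$$

Proof. In equilibrium, the first condition follows from (12). The second follows from Theorem 2(iii), (4) and (A.2).

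Conversely, assume (14) and put

$$q_t=\frac{m_{t-1}b_{t-1}}{E_{t-1}[m_t(b_t+c_t)]}\in(0,1].$$

Using the date-$t$ sunspot, set $d_t=c_t$ with probability $q_t/2$. Otherwise set $b_t+d_t=(b_t+c_t)q_t/(2-q_t)$. Then $d\le c$, and (11) defines a positive return. Given all fundamentals and earlier sunspots, $b_t+d_t$ has mean $q_t(b_t+c_t)$. So (12) holds.

The first outcome contributes exactly $Z_{t-1}/2$ to $E_{t-1}Z_t$, and on it $B_t\le B_{t-1}/(1+1/K)$. Given $\lambda$, choose $n$ with $(1+1/K)^{-n}\le\lambda/2$. Lemma 5 applies with $\kappa=1$, $\nu=\tau+n$ and $p=2^{-n}$, where $A$ is the event of $n$ successive first outcomes. ■

Finally, we drop the limit on taxes and take the surpluses as given, as the fiscal theory of the price level does. Let $d_t>0$ be adapted to fundamentals, and suppose that

$$v_t=\frac1{m_t}E_t\sum_{s>t}m_sd_s$$

is finite at $t=0$. By (4) and Theorem 1, $b=v$ is an equilibrium. The fiscal theory asserts that it is the only one. Put

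$$\Sigma(k)=\sum_{t\ge1}\frac{(d_t-kc_t)^+}{v_t}.$$

THEOREM 5. *(a) If $\Sigma(k)\le k$ almost surely for some $k\ge1$, then $b=v$ is the only equilibrium.*

*(b) Suppose $\Sigma(k)=\infty$ almost surely for every $k$. Let $M_0>0$, and let the ratios $M_t/M_{t-1}$ be i.i.d. nondegenerate lognormal sunspots with mean one. Then $b_t=v_t+M_t/m_t$ is an equilibrium, and it violates the no-Ponzi condition.*

*(c) If $(d_t/c_t,\ v_t/c_t)$ is stationary and ergodic, then equilibrium is unique if and only if $d_t/c_t$ is essentially bounded.*

Proof. (a) Consider any equilibrium. Iterating the inequality in (E) gives $b\ge v$. Define

$$\theta_0=\frac{e^{-k}}k,\qquad\theta_t=\theta_{t-1}\Big(1+\frac{(d_t-kc_t)^+}{b_t}\Big).$$

Then $\theta_0\le\theta_t\le1/k$. By (11), $X_t=\theta_tB_t$ satisfies

$$X_{t-1}-X_t=\theta_{t-1}\min\{d_t,kc_t\}/G_t\in[0,C_t]\qquad(t\ge1).$$

So $X$ is a positive nonincreasing deviation. Hence $F>0$, and (12) holds. By (6), $\theta_0E[m_nb_n]\le E[Z_nX_n]\to0$. The nonnegative martingale $m_t(b_t-v_t)$ therefore has mean zero, and $b=v$.

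(b) Equation (12) holds and $E[m_Tb_T]\to M_0$. By (4) and Theorem 1, it suffices to prove that $F=0$.

Put $\theta_t=F_t/B_t\in[0,1]$. By (3) and (11),

$$\theta_s-\theta_{s-1}\ge(\theta_{s-1}d_s-c_s)/b_s. \tag{15}$$

Suppose $P(\theta_t>\lambda)>0$ for some $t$ and some $\lambda>0$, and let $k=2/\lambda$. For some $n>t$, the event

$$H=\Big\{\theta_t>\lambda,\ \ \sum_{t<s\le n}\frac{(d_s-kc_s)^+}{v_s}>\frac4\lambda\Big\}$$

has positive probability. This event is determined by the fundamentals and the sunspots up to $t$. Given these, $(M_{t+1},\dots,M_n)$ has a strictly positive density on the open positive orthant. So, with positive probability, $H$ occurs and every $s\in(t,n]$ satisfies

$$b_s\le2v_s\ \text{ if }d_s>kc_s,\qquad c_s/b_s\le\lambda/(2n)\ \text{ otherwise.}$$

Work on this event. As long as $\theta_{s-1}\ge\lambda/2$, (15) shows that a date of the first kind raises $\theta$ by at least $\lambda(d_s-kc_s)/(4v_s)$. A date of the second kind lowers it by at most $\lambda/(2n)$. By induction, $\theta$ stays above $\lambda/2$ through date $n$, and $\theta_n>\lambda/2+1$. This contradicts $\theta_n\le1$.

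(c) If $d_t/c_t$ is bounded, then $\Sigma(k)=0$ for large $k$, and (a) applies. Otherwise, for every $k$, the terms of $\Sigma(k)$ form a nonnegative stationary ergodic sequence that is not almost surely zero. Their sum diverges almost surely, and (b) applies. ■

Theorem 5 reaches ordinary discounted economies. Take logarithmic utility, $\beta_t=\beta^t$ with $\beta<1$, a nondegenerate i.i.d. lognormal endowment, and a constant tax $d>0$. Then $v_t/c_t=d\,E[1/c_1]\,\beta/(1-\beta)$ is constant, and $d/c_t$ is unbounded. There is a continuum of equilibria, although lifetime utility is finite and risk aversion is constant.

The theorem also applies to a Lucas tree with dividend $d_t$ under external habit, with $c_t$ read as consumption in excess of habit. In the specification of Campbell and Cochrane (1999), $d_t/c_t$ is unbounded. If the tree is the only traded asset, its fundamental value is finite and the state is stationary and ergodic, that economy has bubble equilibria.⁴

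## NOTES

1. Evaluating a strategy by a limit superior over stopping rules goes back to Dubins and Savage (1965). In a deterministic problem the two classes of horizons coincide.

2. Part (a) is a version of known no-bubble results; compare Bohn (1995), Santos and Woodford (1997) and Kamihigashi (2003). The new assertion is the converse in (b). It requires neither heterogeneous households nor a binding borrowing constraint, unlike the monetary equilibria of Bewley (1980). Its proof does use the absence of other traded assets.

3. Geweke (2001) and Weitzman (2007) observed that parameter uncertainty can make expected utility and asset values infinite.

4. Uniqueness with a bounded ratio $d_t/c_t$ is in the spirit of Kamihigashi (1998) and Montrucchio and Privileggi (2001), who also give particular examples of bubbles. Theorem 5(c) shows that, under its hypotheses, boundedness is the exact dividing line.

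## REFERENCES

Bewley, Truman (1980) The optimum quantity of money. In John H. Kareken and Neil Wallace (eds.), *Models of Monetary Economies*, pp. 169–210. Federal Reserve Bank of Minneapolis.

Bohn, Henning (1995) The sustainability of budget deficits in a stochastic economy. *Journal of Money, Credit and Banking* 27(1), 257–271.

Bosi, Stefano, David Desmarchelier and Ngoc-Sang Pham (2026) A note on first-order and transversality conditions in infinite-horizon continuous-time optimal control models. arXiv:2603.26256.

Campbell, John Y. and John H. Cochrane (1999) By force of habit: A consumption-based explanation of aggregate stock market behavior. *Journal of Political Economy* 107(2), 205–251.

Coşar, A. Kerem and Edward J. Green (2016) Necessary and sufficient conditions for dynamic optimization. *Macroeconomic Dynamics* 20, 667–684.

Dubins, Lester E. and Leonard J. Savage (1965) *How to Gamble If You Must*. New York: McGraw-Hill.

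Ekeland, Ivar and José A. Scheinkman (1986) Transversality conditions for some infinite horizon discrete time optimization problems. *Mathematics of Operations Research* 11(2), 216–229.

Gale, David (1967) On optimal development in a multi-sector economy. *Review of Economic Studies* 34(1), 1–18.

Geweke, John (2001) A note on some limitations of CRRA utility. *Economics Letters* 71(3), 341–345.

Hirano, Tomohiro and Alexis Akira Toda (2024) Bubble economics. *Journal of Mathematical Economics* 111, 102944.

Kamihigashi, Takashi (1998) Uniqueness of asset prices in an exchange economy with unbounded utility. *Economic Theory* 12(1), 103–122.

Kamihigashi, Takashi (2001) Necessity of transversality conditions for infinite horizon problems. *Econometrica* 69(4), 995–1012.

Kamihigashi, Takashi (2003) Necessity of transversality conditions for stochastic problems. *Journal of Economic Theory* 109(1), 140–149.

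Kamihigashi, Takashi (2005) Necessity of the transversality condition for stochastic models with bounded or CRRA utility. *Journal of Economic Dynamics and Control* 29(8), 1313–1329.

Kamihigashi, Takashi (2018) A simple optimality-based no-bubble theorem for deterministic sequential economies with strictly monotone preferences. *Mathematical Social Sciences* 91, 36–41.

Kocherlakota, Narayana R. (1992) Bubbles and constraints on debt accumulation. *Journal of Economic Theory* 57(1), 245–256.

Michel, Philippe (1990) Some clarifications on the transversality condition. *Econometrica* 58(3), 705–723.

Mitra, Tapan and Itzhak Zilcha (1981) On optimal economic growth with changing technology and tastes: Characterization and stability results. *International Economic Review* 22(1), 221–238.

Montrucchio, Luigi and Fabio Privileggi (2001) On fragility of bubbles in equilibrium asset pricing models of Lucas-type. *Journal of Economic Theory* 101(1), 158–188.

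Santos, Manuel S. and Michael Woodford (1997) Rational asset pricing bubbles. *Econometrica* 65(1), 19–57.

Sims, Christopher A. (1994) A simple model for study of the determination of the price level and the interaction of monetary and fiscal policy. *Economic Theory* 4(3), 381–399.

Weitzman, Martin L. (2007) Subjective expectations and asset-return puzzles. *American Economic Review* 97(4), 1102–1130.
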